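# Multiply Constrained Fair Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair clustering has many definitions of fairness and, for the most part, a separate algorithm for each. Dickerson, Esmaeili, Morgenstern and Zhang combined two demographic notions, Group Fairness (**GF**) and Diversity in Center Selection (**DS**), and showed that both can conflict with distance-based notions. We give algorithms that handle **GF**, **DS** and any $L$ distance-based requirements at once. These include social, individual and proportional fairness, and bounds on the clustering cost.

On each instance, our algorithms either certify incompatibility or return a single clustering. It meets **DS** exactly, **GF** up to a constant additive violation, and every requirement up to a constant stretch in distance and a factor $\Gamma$ in its budget. For constantly many colors we get $\Gamma=O(\log L/\log\log L)$ in polynomial time. For any number of colors we get $\Gamma=O(\log n\log(nL)/\log\log n)$ in quasi-polynomial time. Under a standard complexity assumption both bounds are optimal, the second for polynomially many requirements.

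In particular, socially fair clustering with diverse centers has quasi-polynomial approximation threshold $\Theta(\log^2 n/\log\log n)$, so it is strictly harder than either ingredient. Adding **GF** reverses this and allows a constant factor in polynomial time.

## 1 Introduction

A clustering is often computed once and then used for several decisions. The same partition may determine who is grouped with whom, who represents each group, and how far each person travels. Each use has produced its own notion of fairness. **GF** asks for demographically balanced clusters [4], and **DS** asks for a demographically balanced set of centers [7]. Individual [9], proportional [10] and social fairness [11, 12] limit the distances borne by individuals, coalitions and groups.

Dickerson et al. [1] began the study of imposing several notions together. They gave a constant approximation for $k$-center under **GF+DS**. They also built instances on which each demographic notion is incompatible with each of the three distance-based ones. Such examples rule out an unconditional guarantee, but they say nothing about the data set at hand. In a later survey [2], the same authors list the design of an algorithm for numerous notions as an open problem. We therefore ask: *if a collection of fairness notions is compatible on a given instance, can we find a clustering that approximately satisfies all of them, and how good can the approximation be?*

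**Our Contributions:** We answer this for **GF**, **DS** and every notion that can be written as budgets on sums of monotone losses of distance.

- With constantly many colors, as in [1], all notions can be combined in polynomial time. The budgets grow by $O(\log L/\log\log L)$, a loss that social fairness alone already forces (Theorem 4.1).
- With any number of colors, a loss of $O(\log n\log(nL)/\log\log n)$ is achievable in quasi-polynomial time (Theorem 4.2). This is tight for polynomial $L$ (Theorem 5.2).
- Adding a fairness notion can make approximation either harder or easier. For socially fair $k$-median and $k$-means with $m$ colors, we have the following.

| Constraints | Approximation ratio | Source |
|---|---|---|
| None | $O(\log m/\log\log m)$, polynomial time | [13] |
| **DS** | $\Theta(\log^2 n/\log\log n)$, quasi-polynomial time | Corollary 5.1, Theorem 5.2 |
| **GF+DS**, upper bounds within a constant factor of population shares | $O(1)$, polynomial time, constant **GF** violation | Theorem 5.3 |

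Our results with **GF** compare against clusterings in which each center lies in its own cluster and each cluster has at least three points. All proofs are in the appendices.

## 2 Related Work

**Demographic fairness.** **GF** has constant approximations with additive violation [5, 6], and **DS** has constant approximations with no violation [8]. Funk et al. [3] improved the ratio of [1] to 4 and obtained constant ratios for $k$-median and $k$-means under **GF+DS**. Their reduction also combines **GF** with other constraints on the centers, for a single cost objective. Their violation is 2. Ours is 12, and we have not optimized it.

**Distance-based fairness.** Makarychev and Vakilian [13] gave an $O(\log L/\log\log L)$-approximation for social fairness with $L$ groups, matching a lower bound of [14]. Kellerhals and Peters [15] related individual and proportional fairness. For social fairness under **DS**, the best earlier polynomial-time ratio that we know is $O(m)$, obtained by adding up the group costs.

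**Techniques we build on.** Our filtering follows [20], our pairing of points follows [21], and constraint (4) below follows [13]. Rerouting fair fractional clusters is from [5, 6], and splitting them to keep centers active is from [1, 3]. Lemma A.1 is a deterministic form of Bansal's rounding theorem [23], proved with an eigenvalue argument in the style of [24].

For many colors we use round-or-cut [22] and a decision-tree LP of the kind that Li, Xu and Zhang [16] designed for min-max paths. Bamas, Li and Rohwedder [17] extended that method to dynamic programs and matching problems. Saving a $\log\log n$ factor with wide trees appears in [25]. The new difficulty in clustering is that one center can serve many regions, so an optimal solution need not induce a matching at all.

Our lower bound passes through min-max paths, for which Carlson, Makarychev and Mosenzon [18] proved $\widetilde\Omega(\log^2 n)$ hardness. We prove the exact form that we need, using recursive composition as in [19, 26].

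## 3 Preliminaries and Symbols

We have a set $\mathcal C$ of $n$ points with a metric $d$, and points may coincide. The closed ball of radius $t$ around $v$ is $B(v,t)$. The points are partitioned into $m$ colors $\mathcal C^h$, with $n_h=|\mathcal C^h|$ and $r_h=n_h/n$. A clustering consists of a set $S\subseteq\mathcal C$ of at most $k$ centers and an assignment $\phi:\mathcal C\to S$. The cluster of center $i$ is $C_i$, and $C_i^h=C_i\cap\mathcal C^h$.

**Group Fairness.** Given $0<\beta_h\le\alpha_h\le 1$, **GF** holds with violation $\rho$ if, for all $i$ and $h$,
$$\beta_h|C_i|-\rho\le |C_i^h|\le\alpha_h|C_i|+\rho .$$

**Diverse Center Selection.** Given integers $k_h^l\le k_h^u\le n_h$, **DS** holds if $k_h^l\le|S\cap\mathcal C^h|\le k_h^u$ for all $h$ and every center is *active*, meaning that its cluster is non-empty.

**Distance-Based Requirements.** Requirement $a\in[L]$ consists of nondecreasing, polynomial-time computable functions $f_{aj}:[0,\infty)\to[0,\infty)$ with $f_{aj}(0)=0$, one for each point $j$. It is *satisfied* if
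$$\sum_j f_{aj}\big(d(j,\phi(j))\big)\le 1 .$$
It is *$(\sigma,\Gamma)$-satisfied* if $\sum_j f_{aj}(d(j,\phi(j))/\sigma)\le\Gamma$ and each term of this sum is at most 1. The standard notions are special cases.

- *Social fairness.* To bound the average $p$-th power distance of a group $G$ by $B$, take $f_j(t)=t^p/(B|G|)$ on $G$ and $0$ elsewhere. Groups may overlap. Taking $G=\mathcal C$ bounds the $k$-median or $k$-means cost. The approximation factor is $\sigma^p\Gamma$.
- *Individual fairness and $k$-center.* To give each $j$ a radius $N_j$, take $f_j(t)=2\cdot\mathbf 1[t>N_j]$. Since each term must be at most 1, the only loss is the stretch $\sigma$.
- *$\alpha$-proportional fairness.* For each point $z$, take $f_{zj}(t)=\mathbf 1[t>\alpha\, d(j,z)]/(\lceil n/k\rceil-\frac12)$. In the output, no $\Gamma\lceil n/k\rceil$ points can all improve by more than a factor $\sigma\alpha$ at a common new center.

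**Benchmarks.** We treat two settings together.

- In the **DS** setting, a *benchmark* is a **DS** clustering that satisfies all requirements. Assigning points to nearest centers lets us assume that each center lies in its own cluster.
- In the **GF+DS** setting, a benchmark must also satisfy **GF** exactly and be *proper*: each center lies in its own cluster, and each cluster has at least $\mu=\max\{m,3\}$ points. Since $\beta_h>0$, the size condition is automatic for $m\ge3$.

A *$\Gamma$-solution* satisfies **DS** exactly and $(101,\Gamma)$-satisfies all requirements. In the **GF+DS** setting it also satisfies **GF** with violation 12. As in [1], its centers are active but need not lie in their own clusters.

We assume $n,L\ge16$ and write $\Lambda=\log L/\log\log L$ and $t_+=\max\{t,0\}$.

## 4 Algorithms for Multiply Constrained Clustering

### 4.1 The Relaxation and the FILTER Subroutine

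For a point $v$, let $\Delta_v$ be the largest $t\in\{d(v,i):i\in\mathcal C\}$ such that $\sum_j f_{aj}((t-d(j,v))_+)\le1$ for all $a$. The variable $x_{ij}$ assigns point $j$ to center $i$, and $y_i$ abbreviates $x_{ii}$. We call $(x_{ij})_j$ the *column* of $i$. The relaxation **LP** is:

$$\textstyle\sum_i x_{ij}=1,\qquad 0\le x_{ij}\le y_i, \tag{1}$$

$$y(\mathcal C)\le k,\qquad k_h^l\le y(\mathcal C^h)\le k_h^u, \tag{2}$$

$$\textstyle\sum_{i,j}f_{aj}(d(i,j))\,x_{ij}\le1,\qquad x_{ij}=0\ \text{ if }\ \max_a f_{aj}(d(i,j))>1, \tag{3}$$

$$y(B(v,\Delta_v))\ge1, \tag{4}$$

$$\textstyle\beta_h\sum_jx_{ij}\le\sum_{j\in\mathcal C^h}x_{ij}\le\alpha_h\sum_jx_{ij},\qquad \sum_jx_{ij}\ge\mu y_i. \tag{5}$$

Constraint (5) is omitted in the **DS** setting.

Every benchmark $(S^*,\phi^*)$ gives a feasible 0/1 point $x^*$. To check (4), note that $d(j,\phi^*(j))\ge(d(v,S^*)-d(j,v))_+$ for all $j$, so $d(v,S^*)\le\Delta_v$.

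**Algorithm 1: FILTER$(x)$**

1. Let $R_j$ be the least radius with $\sum_{i\in B(j,R_j)}x_{ij}\ge 3/4$.
2. Scan the points by increasing $R_j$. If an earlier *head* $v$ has $d(j,v)\le4R_j$, set $\pi(j)=v$. Otherwise make $j$ a head and set $\pi(j)=j$.
3. For each head $v$, let $g_v$ be a quarter of the distance to the nearest other head, or $\infty$ if there is none.
4. Repeatedly pair the two closest unpaired heads. A *block* is a pair, or the one head that may be left over.

We have $g_v>R_v$, and the balls $B(v,g_v)$ are disjoint. Each head $v$ has the following *options*.

- For each color $h$ present in $B(v,g_v)$, it may open a nearest point of color $h$. The *reach* of this option is the distance from $v$ to that point.
- If $g_v<\infty$, it may *skip*. The reach is then $g_v$.

We delete all options of reach greater than $\Delta_v$. An option of reach $t$ puts on requirement $a$ the *load*
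$$\lambda_a(v,t)=\sum_{j:\pi(j)=v}f_{aj}\big((t-d(j,v))_+\big)\le1 .$$

A *plan* picks one option per head, with at most one skip per block, so that the numbers $s_h$ of opened points of each color satisfy
$$s_h\le k_h^u\quad\text{for all } h,\qquad \textstyle\sum_h\max\{s_h,k_h^l\}\le k. \tag{6}$$
Its load $\ell_a$ is the total load of its options. A *fractional plan* gives each head a distribution over its options, with the skip counts and the $s_h$ replaced by their expectations.

**Lemma 1.** *Let $x$ be feasible for **LP**. Every fractional plan is a convex combination of plans, and a fractional plan with all loads at most 1 can be found in polynomial time.*

**Lemma 2.** *Suppose a plan opens the set $S$ and gives head $v$ the reach $t_v$. Put $e_j=\max\{R_j,\ t_{\pi(j)}-d(j,\pi(j))\}$. Then:*

1. *$d(j,S)\le49e_j$ for every $j$.*
2. *$f_{aj}(e_j)\le1$ for all $a,j$, and $\sum_jf_{aj}(e_j)\le4+\ell_a$ for all $a$.*
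3. *The Voronoi cell $V_c$ of each $c\in S$ has $y(V_c)\ge3/4$, however ties are broken.*

### 4.2 The ASSIGN Subroutine

In the **DS** setting a plan is easy to complete. We add arbitrary centers until color $h$ has $\max\{s_h,k_h^l\}$ of them. Then we assign each center to itself and every other point to a nearest center.

With **GF** this fails. The added centers must be active, and moving points to them can unbalance other clusters. ASSIGN feeds most added centers with balanced mass from columns that lie farther out. The remaining added centers become singletons, and they take only a bounded mass from each cell.

**Algorithm 2: ASSIGN$(x,S)$**

1. Order each cell $V_c$ by decreasing distance from $c$. Let $O_c$ be the shortest prefix with $y(O_c)\ge3$, or all of $V_c$ if there is none. Let $I_c=V_c\setminus O_c$.
2. For each $c$ and $h$, *nominate* the $\lceil y(I_c\cap\mathcal C^h)\rceil$ points of $I_c\cap\mathcal C^h$ nearest to $c$.
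3. For each color with a deficit $k_h^l-s_h>0$, cover as much of the deficit as possible by opening nominees of color $h$ outside $S$. Spread the rest as *solo mass* $0\le u_i\le y_i$ over the color-$h$ points of $\bigcup_cO_c\setminus S$. All other $u_i$ are zero. The points of $S$ and the opened nominees are the *destinations*.
4. Put $x'_{ij}=x_{ij}-u_i\mathbf 1[j=i]$. Split each column $x'_i$ with $i\in V_c$, in fractions $\theta_{iq}$, among the destinations $q\in V_c$ with $d(q,c)\le d(i,c)$. Do this so that each destination receives mass at least $3/2$.
5. Round the variables $\xi_{jiq}=\theta_{iq}x'_{ij}$ and $u_j$ using Lemma A.1, with the rule given in Appendix B. If $\xi_{jiq}$ becomes 1, assign $j$ to $q$. If $u_j$ becomes 1, open $j$ as a singleton cluster.

**Lemma 3.** *In either setting, a feasible $x$ and a plan with all loads at most $\Gamma$ yield a $(\Gamma+O(\Lambda))$-solution in polynomial time.*

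### 4.3 Solving the Problem with Few Colors

It remains to find a plan of small load. Different blocks interact only through the $m$ color counts. We can therefore round all but $O(m)$ variables with Lemma A.1 and finish with a flow computation.

**Theorem 4.1.** *In either setting, a deterministic polynomial-time algorithm returns an $O(m+\log L/\log\log L)$-solution or correctly reports that there is no benchmark.*

**Remark:** For constant $m$ this is optimal already in the **DS** setting with one color. Socially fair $k$-median with $L$ groups is $\Omega(\log L/\log\log L)$-hard unless $\mathsf{NP}\subseteq\bigcap_{\varepsilon>0}\mathsf{DTIME}(2^{n^\varepsilon})$ [14, 13].

### 4.4 Solving the Problem with Many Colors

We now view a plan as a bipartite matching between agents and seats.

- The *agents* are the heads, together with $(\sum_hk_h^u-k)_+$ dummies.
- Color $h$ has $k_h^u$ *hard seats*. All of them are adjacent to each head that has an option of color $h$. A fixed subset of $k_h^u-k_h^l$ of them is adjacent to the dummies.
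- Each block has one *soft seat*, adjacent to those of its heads that can skip.

An edge carries the load of its option, and dummy edges carry none. A matching that covers all agents gives a plan. Indeed, the dummies leave at least $k_h^l$ seats of each color $h$ and at most $k$ hard seats in total, which implies (6).

A benchmark need not give such a matching, because both heads of a pair may be far from its centers. We control this through the linear form
$$\delta_P(x)=\sum_{v\in P}\ \sum_{i\notin B(v,g_v)}x_{iv},$$
defined for each block $P$. At a benchmark, $\delta_P$ bounds the number of heads that need the soft seat of $P$. At the point $x$ given to FILTER, we have $\delta_P(x)\le1/2$.

**Segments.** Fix a matching $M$. A *source* is an agent that holds no hard seat. Form a digraph on the sources and the seats as follows.

- A source has arcs to its adjacent seats.
- An occupied hard seat has arcs to the seats adjacent to its holder.
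- Soft seats and free hard seats are *ends*. The only arc leaving an end is a loop of load zero, which does not count as entering it.

Arcs of the first two kinds inherit the loads of the corresponding edges. Let $b=\lceil\log_2n\rceil$ and $H=\lceil\log_b(n+1)\rceil$. A *segment* is a walk of $b^H$ arcs from a source to an end.

**The segment LP.** Each source $v$ has a decision tree.

- The root has one child *state* $(v,w,H)$ for each end $w$.
- A state $(w_0,w_b,\ell)$ with $\ell\ge1$ has one child, called a *split*, for each sequence of vertices $w_1,\dots,w_{b-1}$.
- This split has the $b$ child states $(w_{i-1},w_i,\ell-1)$.
- States of level 0 are leaves.

Each node has a nonnegative value. Roots have value 1. The value of a root or non-leaf state is the sum of its children's values. Every child of a split has the same value as the split. A leaf $(w,w',0)$ has value 0 unless $(w,w')$ is an arc. The system **SEG**$(M,x)$ adds two families of constraints.

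- **(S1)** For each requirement and each node, the value-weighted load of the leaves below the node is at most the node's value. Over all trees together, the value-weighted load is at most 1.
- **(S2)** The leaves entering a hard seat have total value at most 1. The leaves entering the soft seat of $P$ have total value at most $\delta_P(x)$.

The system has size $L\cdot n^{O(\log^2n)}$. A solution lets us sample a segment from any source. At a root or state, we choose one child with probability proportional to its value. At a split, we continue independently in all children. Each node is then reached with probability equal to its value.

**Algorithm 3: AUGMENT$(x)$**

Start with $M=\emptyset$, and repeat the following *round* while some agent is uncovered.

1. If **SEG**$(M,x)$ is infeasible, return a Farkas certificate.
2. Sample an independent *trail* from each uncovered agent. A trail begins with a segment from that agent. Whenever it ends at an occupied soft seat, it continues with a fresh segment from the holder of that seat. It stops at a free seat.
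3. Augment $M$ along a largest family of disjoint augmenting paths whose new edges were sampled in this round.

**Lemma 4.** *Let $x$ be feasible for **LP**. With restarts, AUGMENT runs in expected quasi-polynomial time and returns one of the following:*

1. *a plan with all loads $O(\log n\log(nL)/\log\log n)$;*
2. *a linear inequality that $x$ violates and every benchmark satisfies.*

**Theorem 4.2.** *In either setting and for any number of colors, a randomized algorithm with expected quasi-polynomial running time returns an $O(\log n\log(nL)/\log\log n)$-solution or correctly reports that there is no benchmark.*

## 5 The Computational Price of (Multiply) Fair Clustering

Fix $p\ge1$. The *social cost* of a clustering is
$$\max_h\frac1{n_h}\sum_{j\in\mathcal C^h}d(j,\phi(j))^p .$$
In this section the same colors define **GF**, **DS** and the objective.

**Corollary 5.1.** *Minimizing the social cost subject to **DS** has an $O(\log^2n/\log\log n)$-approximation in expected quasi-polynomial time.*

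**Theorem 5.2.** *Unless $\mathsf{NP}\subseteq\bigcap_{\varepsilon>0}\mathsf{BPTIME}(2^{n^\varepsilon})$, this problem has no quasi-polynomial-time $o(\log^2n/\log\log n)$-approximation. This holds on the real line, with exactly proportional quotas $k_h^l=k_h^u=r_hk$, and with $\log m=\Theta(\log n)$.*

Thus **DS**, which alone admits a constant ratio, makes social fairness harder by a logarithmic factor. **GF** has the opposite effect. When a balanced cluster is moved, the added cost is shared among the colors roughly in proportion to their sizes.

**Theorem 5.3.** *Suppose $\alpha_h\le\kappa r_h$ for every $h$. For any number of colors, one can find in polynomial time a clustering that satisfies **DS** exactly and **GF** with violation 12, whose social cost is $O(\kappa)$ times that of the best proper **GF+DS** clustering.*

**Remark:** The customary choice $\alpha_h=(1+\delta)r_h$ gives $\kappa=1+\delta$. Theorem 5.3 concerns approximability only. **GF** can still raise the optimal cost by an unbounded factor [1].

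## A Useful Facts and Lemmas

**Fact A.1** ([27, Chapter 6]). *Given a strong separation oracle for the convex hull of a set of 0/1 vectors, one can find a point in the hull or conclude that it is empty in oracle-polynomial time.*

**Fact A.2** ([28]). *For some $\delta>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a $\delta$ fraction of the clauses.*

**Lemma A.1.** *Let $K\ge2$ be a constant, and let $\xi,w_1,\dots,w_L\in[0,1]^E$ satisfy $w_a\cdot\xi\le1$ for all $a$. Consider a polynomial-time rule that sees which coordinates are currently 0 or 1. When $N\ge1$ coordinates are fractional, it either stops or names at most $(1-1/K)N$ linear forms.*

*In polynomial time we can move $\xi$ within $[0,1]^E$ until it is integral or the rule stops. Each move preserves the integral coordinates and the currently named forms. At the end, $\sum_{e:\xi_e=1}w_{ae}=O(\Lambda)$ for every $a$.*

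*Proof.* Put $\omega=\ln L$ and define
$$\Phi_a=\prod_e\big(1+\xi_e(\omega^{w_{ae}}-1)\big)^{1/K},\qquad \Psi=\sum_a\Phi_a+\frac1{|E|}\sum_e\xi_e(1-\xi_e).$$
Since $\omega^w-1\le\omega w$ for $w\in[0,1]$, initially $\Phi_a\le e^{\omega}=L$. Hence $\Psi\le L^2+1$.

Restrict attention to the fractional coordinates, and let $q_a=\nabla\ln\Phi_a$. Then $\partial q_{ae}/\partial\xi_e=-Kq_{ae}^2$. The Hessian of $\sum_a\Phi_a$ is therefore $G-K\operatorname{diag}(G)$, where $G=\sum_a\Phi_aq_aq_a^{\top}$ is positive semidefinite.

Rescale the coordinates so that the nonzero diagonal entries of $G$ equal 1. The trace is then at most $N$, so fewer than $N/K$ eigenvalues exceed $K$. Thus the Hessian is nonpositive on a subspace of dimension greater than $N-N/K$. The named forms vanish on a subspace of dimension at least $N/K$. The two subspaces share a unit vector, and we choose its sign so that the first derivative of $\Psi$ along it is nonpositive.

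Along this vector, the second derivative of $\Psi$ is at most $-2/|E|$. The partial derivatives of $\ln\Phi_a$ of orders one to three are polynomially bounded. So, while $\Psi\le L^2+1$, the third derivative of $\Psi$ is polynomially bounded within an inverse-polynomial distance.

Take a step of a fixed, small, inverse-polynomial length, stopping early at the boundary of the cube. No step increases $\Psi$. Each step either makes a coordinate integral or lowers $\Psi$ by an inverse polynomial, so there are polynomially many steps. The margin $2/|E|$ lets us use rational directions of inverse-polynomial accuracy that lie exactly in the kernel of the named forms.

Every factor of $\Phi_a$ is at least 1. So at the end, $W_a=\sum_{e:\xi_e=1}w_{ae}$ satisfies $\omega^{W_a/K}\le L^2+1$. This gives $W_a=O(\Lambda)$. ∎

## B Omitted Proofs for Section 4

### Proof of Lemma 1

Consider the following flow network. Each head sends one unit along its options, either to a color node or to the skip node of its block. A skip node has an arc of capacity 1 to the sink. Color $h$ has an arc of capacity $k_h^l$ to the sink and an arc of capacity $k_h^u-k_h^l$ to a common pool. The pool has an arc of capacity $k-\sum_hk_h^l$ to the sink. Fractional plans are exactly the projections of feasible flows, so the first claim follows from flow integrality.

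For a head $v$, take the one unit of $y$-mass nearest to $v$. By (4) it lies within distance $\Delta_v$. Give its color-$h$ part inside $B(v,g_v)$ to the option of color $h$, and give the part outside this ball to the skip. Each piece of mass goes to an option whose reach is at most the distance of that piece from $v$. So no deleted option is used.

Each head skips with probability at most $1/4$, since $y(B(v,g_v))\ge3/4$. The balls are disjoint, so $s_h\le y(\mathcal C^h)$, and (2) gives (6).

Let $T_v$ be the distance from $v$ to a random point of this unit of mass. For $\pi(j)=v$, let $D_j=d(i,j)$, where $i$ is drawn with probability $x_{ij}$. For all $t\ge0$,
$$\Pr[D_j\le t]\le\min\{1,\ y(B(v,t+d(j,v)))\}=\Pr[(T_v-d(j,v))_+\le t].$$
By monotonicity and (3), the load is at most $\sum_v\mathbb E\,\lambda_a(v,T_v)\le\sum_j\mathbb E f_{aj}(D_j)\le1$. ∎

### Proof of Lemma 2

(1) We first show that $d(v,S)\le9t_v$ for every head $v$. This is clear unless $v$ skips. In that case $t_v=g_v$, and we let $w$ be the head nearest to $v$.

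Consider the first pair formed that contains $v$ or $w$. Both were unpaired at that time, so the pair has length at most $d(v,w)=4g_v$. Each of its members $v'$ therefore has $d(v,v')\le8g_v$ and $g_{v'}\le g_v$. One member does not skip, and it opens a point within $9g_v$ of $v$.

Now let $\pi(j)=v$. Then $d(j,v)\le4e_j$ and $t_v\le5e_j$, so $d(j,S)\le4e_j+45e_j$.

(2) Point $j$ has more than $1/4$ of its $x$-mass at distance at least $R_j$. By (3), we get $f_{aj}(R_j)\le1$ and $\sum_jf_{aj}(R_j)\le4$. The terms $f_{aj}((t_{\pi(j)}-d(j,\pi(j)))_+)$ sum to $\ell_a$. Each of them is at most 1, since it is part of the load of one option.

(3) Suppose head $v$ opens $c$, and another head $w$ opens $c'$. For $i\in B(v,R_v)$ we have $d(i,c)<2g_v$, while
$$d(i,c')\ge d(v,w)-g_w-R_v\ge\tfrac34d(v,w)-R_v>2g_v .$$
So $V_c$ contains $B(v,R_v)$, which has $y$-mass at least $3/4$. ∎

### Proof of Lemma 3

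In the **DS** setting the claim follows from Lemma 2 and (6). We now analyze ASSIGN.

**Step 3 is possible.** The number of nominees of color $h$, plus the $y$-mass of color $h$ in $\bigcup_cO_c$, is at least $y(\mathcal C^h)\ge k_h^l$. Excluding the points of $S$ lowers this by at most $s_h$. So the deficit can be covered. The solo mass of each color is an integer, and no destination carries solo mass.

**Step 4 is possible.** By (5), column $x'_i$ has mass at least $(\mu-1)y_i\ge2y_i$. If $I_c=\emptyset$, then $c$ is the only destination in $V_c$, and it receives at least $2y(V_c)\ge3/2$.

Otherwise the columns of $O_c$ can feed every destination in the cell. Their mass is at least $3(\mu-1)\ge\frac32(m+1)$. Fix a distance $D$, and let $Y_h$ be the $y$-mass of the color-$h$ points of $I_c$ at distance at least $D$ from $c$.

If one of these points is a nominee, then every color-$h$ point of $I_c$ nearer than $D$ is also a nominee. As $y_i\le1$, at most $Y_h+1$ nominees of color $h$ lie at distance at least $D$. So at most $m+1+\sum_hY_h$ destinations lie at such a distance.

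If there is any such destination, the columns at distance at least $D$ include $O_c$. They then have mass at least $\frac32(m+1)+2\sum_hY_h$. We can therefore feed the destinations from farthest to nearest, and send any leftover mass to $c$.

**Before rounding.** The variables of each point sum to 1. The fractional cluster of a destination is a nonnegative combination of exactly fair columns, minus a nonnegative vector of total mass at most $y(O_c)<4$. Hence it violates **GF** by at most 4. Moreover, $\xi_{jiq}>0$ implies
$$d(j,q)\le d(i,j)+2d(i,S)\le3d(i,j)+2d(j,S)\le101\max\{d(i,j),e_j\}. \tag{7}$$

**The rounding rule.** Discard the variables of value zero. Give $\xi_{jiq}$ the weights $f_{aj}(d(i,j))$, and give solo variables weight 0. By (3), these weights meet the hypothesis of Lemma A.1. Among the sums that still contain a fractional variable, the rule names:

- the total of each point;
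- the solo total of each color;
- the total of each destination that has no variable equal to 1, or has at least 5 fractional variables;
- the color-$h$ total of a destination, if this sum has at least 5 fractional variables.

To count the forms, give one token to each of the $N$ fractional variables. A variable of value $\xi$ passes $0.55-0.1\xi$ to its point. It passes the remaining $0.45+0.1\xi$ to its destination, or to its color if it is a solo variable.

A named point has at least two fractional variables, and they sum to 1. It collects at least $1.1-0.1=1$. A named solo total is an integer, so it has at least two fractional variables, and they sum to at least 1. It collects at least $0.9+0.1=1$.

Now take a destination with $N_q$ fractional variables. It collects at least $0.45N_q$. If $N_q\ge3$, it has at most $1+\lfloor N_q/5\rfloor\le0.4N_q$ named forms. If $N_q\le2$, it has a named form only when none of its variables equals 1. In that case its total has been preserved throughout and is at least $3/2$. Then $N_q=2$, and it collects at least $1.05$ for its single form.

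In every case the destination has a surplus of at least $N_q/40$. Each point has at most one solo variable, so $\sum_qN_q\ge N/2$. The rule therefore names at most $(1-\frac1{80})N$ forms, and Lemma A.1 gives an integral point.

**After rounding.** Every destination receives a point, because its total stays at least $3/2$ until one of its variables becomes 1. The solo totals are preserved. So color $h$ has exactly $\max\{s_h,k_h^l\}$ centers, all active, and **DS** follows from (6).

A destination total or color total that is no longer named has at most 4 fractional variables. It therefore changes by at most 4. The **GF** violation is thus at most $4+4+4=12$, and it is at most 1 for a singleton.

Finally, suppose $\xi_{jiq}$ becomes 1. By (7),
$$f_{aj}(d(j,q)/101)\le\max\{f_{aj}(d(i,j)),\ f_{aj}(e_j)\}\le1 .$$
By Lemmas A.1 and 2, these terms sum to at most $O(\Lambda)+4+\Gamma$. ∎

### Proof of Theorem 4.1

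If **LP** is infeasible, there is no benchmark. Otherwise take the fractional plan built in the proof of Lemma 1. Each head skips with probability at most $1/4$, so the two distributions of a pair can be coupled so that the heads never both skip. Use one variable for each joint option of a block other than a double skip. Its weights are half its loads.

Apply Lemma A.1. While $N\ge4m$, name the $m$ color counts and the total of each block that has a fractional variable. These are at most $m+N/2\le3N/4$ forms. Stop when $N<4m$.

The result is still a fractional plan, and its whole support has load at most $O(\Lambda)+8m$. By Lemma 1, a flow computation finds a plan inside this support. Now apply Lemma 3. ∎

### Proof of Lemma 4

Keep the output of FILTER$(x)$ fixed, so that each $\delta_P$ is a fixed linear form.

**Claim 1.** *For every matching $M$ and every benchmark $x^*$, the system **SEG**$(M,x^*)$ is feasible.*

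*Proof.* We define a map $A$ from agents to seats. If $d(v,S^*)\le g_v$, send head $v$ to a hard seat with the color of its nearest center in $S^*$. Distinct heads have distinct such centers, so we can use distinct seats. We fill first the seats that are not adjacent to dummies. Send every other head to its soft seat.

At least $\sum_h(k_h^u-|S^*\cap\mathcal C^h|)\ge\sum_hk_h^u-k$ seats adjacent to the dummies remain free. So the dummies also get distinct seats.

The option used for $v$ has reach at most $d(v,S^*)\le\Delta_v$, so it was not deleted. The total load of $A$ is at most $\sum_jf_{aj}(d(j,S^*))\le1$. The map $A$ sends at most one agent to each hard seat, and at most $\delta_P(x^*)$ agents to the soft seat of $P$.

From each source, follow $A$ to a seat, then follow $A$ from the holder of that seat, and continue until an end is reached. Each hard seat has at most one preimage under $A$, and sources hold no hard seat. Hence no agent occurs twice in these walks, either within one walk or across walks.

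Each walk thus has at most $n+1$ arcs, and we pad it with loops to a segment. Give value 1 to the tree nodes that describe these segments and value 0 to all others. Constraints (S1) and (S2) hold because each edge of $A$ is used at most once. ∎

The point $x$ enters **SEG** only through right-hand sides that are linear in $x$. By Claim 1, a Farkas certificate in step 1 therefore gives the inequality required in outcome 2. From now on consider a round in which **SEG** is feasible.

**Claim 2.** *Start one trail at each member of any set of sources. Then the expected number of segments sampled from each source is at most 2. Consequently, the expected total load on each requirement is at most 2, and each seat is entered at most twice in expectation.*

*Proof.* Let $\eta_i$ be the maximum, over sources, of the expected number of trails whose $i$-th segment starts at that source. Then $\eta_1\le1$.

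A later segment starts at the holder of a soft seat, and only after the previous segment has ended at that seat. By (S2), the probabilities of ending at a given soft seat sum to at most $1/2$ over all sources. So $\eta_{i+1}\le\eta_i/2$, and $\sum_i\eta_i\le2$. The consequences follow from (S1) and (S2). ∎

**Progress.** The number of trails that visit a given seat is a sum of independent indicators with mean at most 2. It exceeds $Q$ with probability at most $(2e/Q)^Q$. There are at most $2n$ seats and at most $2n$ agents. Take $Q=O(\log n/\log\log n)$ with a large constant, and put $T=\lceil Q\ln(2n)\rceil+1$. With probability at least $3/4$, no seat is visited by more than $Q$ trails in any of the first $T$ rounds.

Erasing cycles turns each trail into an $M$-augmenting path. Send $1/Q$ units along each of these paths. If $U$ agents are uncovered, this is a flow of value $U/Q$ that respects unit vertex capacities. By flow integrality, there are at least $U/Q$ disjoint augmenting paths whose new edges were sampled. So $U$ shrinks by a factor $1-1/Q$ in each round and reaches 0 within $T$ rounds.

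**Load.** Fix a requirement. Put $c_0=1/(8H+8)$, $c_{\ell+1}=c_\ell+c_\ell^2$ and $\tau=\ln(1+c_0)\ge c_0/2$. Since $1/c_{\ell+1}\ge1/c_\ell-1$, the number $c=c_H$ satisfies $c\le2c_0\le1/4$.

Condition on reaching a state of level $\ell$. Let $X$ be the load sampled below it, and let $\nu$ be the mean of $X$. We claim that
$$\mathbb E\,e^{\tau X}\le1+c_\ell\,\nu. \tag{8}$$
At a leaf this follows from convexity, since loads are at most 1. Next take a split whose children have level $\ell$ and means $\nu_i$. By (S1), $\nu=\sum_i\nu_i\le1$. By independence, the expectation at the split is at most
$$\prod_i(1+c_\ell\nu_i)\le e^{c_\ell\nu}\le1+(c_\ell+c_\ell^2)\nu .$$
Averaging over the splits of a state proves (8) at level $\ell+1$.

Now let $X$ be the load of one trail, with mean $\bar\nu$. Given the sequence of ends, the segments of the trail are independent, with conditional means $\nu_1,\nu_2,\dots$. By (8),
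$$\mathbb E\,e^{\tau X}\le\mathbb E\prod_i(1+c\nu_i)=1+\sum_{r\ge1}c^r\,\mathbb E\sum_{i_1<\dots<i_r}\nu_{i_1}\cdots\nu_{i_r}.$$
Given the first $i$ ends, the expectation of $\sum_{i'>i}\nu_{i'}$ is at most 2, by Claim 2 for a single source. Summing out the last index repeatedly bounds the $r$-th term by $c^r2^{r-1}\bar\nu$. Thus $\mathbb E\,e^{\tau X}\le1+2c\bar\nu$.

The trails of a round are independent, and their means sum to at most 2. So, conditioned on all earlier rounds, the load $X'$ sampled in a round satisfies $\mathbb E\,e^{\tau X'}\le e^{4c}\le e^{8c_0}$.

Apply Markov's inequality and a union bound over the requirements. With probability at least $3/4$, the load sampled on every requirement in the first $T$ rounds is at most
$$16T+16(H+1)\ln(4L)=O\!\left(\frac{\log n\,\log(nL)}{\log\log n}\right).$$
Every edge of the final matching was sampled. So with probability at least $1/2$, the first $T$ rounds produce a certificate or a plan within this bound. Otherwise we restart. ∎

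### Proof of Theorem 4.2

Run the algorithm of Fact A.1 on the convex hull of all benchmarks. If a query point violates a constraint of **LP**, return that constraint. Otherwise call Lemma 4. If it gives an inequality, return the inequality, whose encoding length is quasi-polynomial. If it gives a plan, stop and apply Lemma 3.

Suppose the run ends without a plan. Every query was then answered by a violated inequality. These answers are also legal for the empty polytope, so the algorithm concludes that the hull is empty. They are legal for the true hull as well, so the conclusion is correct. ∎

## C Omitted Proofs for Section 5

### Proof of Corollary 5.1

Use one requirement per color, with $f_{hj}(t)=t^p/(Bn_h)$ on $\mathcal C^h$. Let $d_{\min}$ be the least positive distance. Start with $B<(d_{\min}/101)^p/n$, and double $B$ until Theorem 4.2 returns a solution.

If this happens at the first value, the solution has cost 0, because each term is at most 1. Otherwise no benchmark exists for $B/2$, so $B\le2\,\mathrm{OPT}$. The cost is then at most $101^p\,\Gamma B$, with $\Gamma=O(\log^2n/\log\log n)$. ∎

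### Proof of Theorem 5.2

Take a formula from Fact A.2 with $s$ variables and clauses in total. Fix a small $\gamma>0$ and put $H=\lceil s^\gamma\rceil$. We may assume that $s$ is large.

**A graph.** Let $G_0$ be a single arc. The graph $G_\ell$ is a series composition of one *gadget* for each variable and each clause. A gadget is a parallel composition of copies of $G_{\ell-1}$, one for each *label*. The labels of a variable are 0 and 1. The labels of a clause are its at most seven satisfying assignments.

The graph $G_H$ has $J\le(7s)^H$ arcs. A source–sink path chooses one label in each gadget, and recursively a path in each chosen copy.

**Random scenarios.** A *test* consists of a uniformly random clause, a uniformly random variable $z$ in it, and a uniformly random bit $\epsilon$. It marks the copy labeled $\epsilon$ in the gadget of $z$. It also marks the copies in the clause's gadget whose labels set $z=1-\epsilon$. To draw a *scenario*, apply a test to $G_H$ and recurse independently in every marked copy. The scenario is the set of marked arcs.

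Fix a path, and call a copy *alive* if it is both marked and traversed. The graph $G_H$ itself is alive. Consider the test applied in an alive copy. If the path's clause label and variable label agree on $z$, the copy has exactly one alive child. Otherwise it has 0 or 2 alive children, with probability $1/2$ each.

If the formula is satisfiable, use one satisfying assignment everywhere. This path meets every scenario in exactly one arc. If the formula is a no-instance, then in every traversed copy the two labels disagree with probability at least $\eta=\delta/3$.

**Claim 3.** *For a no-instance, each fixed path meets a random scenario in at least $\Gamma=\Omega(H^2\log s)$ arcs with probability at least $s^{-O(H)}$. The constants depend only on $\delta$.*

*Proof.* Suppose a generation has $Z\ge1$ alive copies. The change $W$ in the next generation is a sum of $Z$ independent symmetric variables with values in $\{-1,0,1\}$. Its variance $\varsigma^2$ is at least $\eta Z$, and
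$$\mathbb EW^4\le\varsigma^2+3\varsigma^4\le(3+1/\eta)\varsigma^4 .$$
Apply the Paley–Zygmund inequality to $W^2$ and use symmetry. For a constant $c=c(\eta)\in(0,1)$, we get $W\ge c\sqrt Z$ with probability at least $c$. In that event $\sqrt Z$ grows by at least $c/3$. So one alive copy has at least $(ct/3)^2$ alive descendants after $t$ generations, with probability at least $c^t$.

Let $q$ be the largest power of two that is at most $\log_2s$. With probability at least $(\eta/2)^q$, every alive copy has two alive children in each of the first $\log_2q$ generations. This gives $q$ alive copies, and at least $H/2$ generations remain. The copies evolve independently. With probability at least $c^{qH}$, each of them has at least $(cH/6)^2$ alive arcs below it. Take $\Gamma=q(cH/6)^2$. ∎

There are at most $2^J$ paths. Draw $L=s^{\Theta(H)}$ independent scenarios, with a large enough constant in the exponent. For a no-instance, a union bound shows that with probability at least $3/4$, every path meets some scenario in at least $\Gamma$ arcs.

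**The clustering instance.** There is one color for each vertex of $G_H$ and one for each scenario. A scenario color has quota $k_h=1$. A vertex $w$ has quota
$$k_w=1+\operatorname{outdeg}(w)+\mathbf 1[w\text{ is the sink}]-\mathbf 1[w\text{ is the source}]\ \ge1 .$$
All quotas are exact, and they sum to $k=J+m$. Place $k$ *sites* on the line, with distance at least $kJ^2$ between points of different sites.

- Each arc $(w,w')$ has a site. At its base position there is one point of color $w$, together with $J$ points of each scenario color whose scenario contains the arc. At distance 1 from the base there is one point of color $w'$.
- Each color $h$ has an *anchor* site of coincident points of that color. Their number is chosen so that $n_h=2J^2k_h$. This number is positive, since arc sites hold at most $J^2$ points of any color.

Then $k_h=r_hk$ for every color, and both $n$ and $m$ are $s^{\Theta(H)}$.

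*Completeness.* Take the path given by a satisfying assignment. Open one point at each anchor. At the site of $(w,w')$, open the point of color $w'$ if the arc is on the path, and the point of color $w$ otherwise. This meets the quotas. Each color pays at most $J$ in total, so the social cost is at most $1/(2J)$.

*Soundness.* Assume that every path meets some scenario in at least $\Gamma$ arcs. In particular, $\Gamma\le J$. If a site has no center, the social cost is at least $kJ^2/(2J^2k)\ge\Gamma/(2J)$.

Otherwise each of the $k$ sites has exactly one center. The anchors use one center of every color, which exhausts the scenario colors. So the center at the site of $(w,w')$ has color $w$ or $w'$. Call the arc *used* in the second case.

The quota of $w$ now says that the number of used arcs entering $w$, minus the number leaving $w$, is $1$ at the sink, $-1$ at the source, and $0$ elsewhere. The used arcs therefore contain a source–sink path. Some scenario contains $\Gamma$ arcs of this path, and its color pays at least $J$ at each of their sites. The social cost is again at least $\Gamma/(2J)$.

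**Parameters.** We have $\log n=\Theta(H\log s)$ and $\log\log n=\Omega(\gamma\log s)$. Hence $\Gamma=\Omega(\gamma\log^2n/\log\log n)$.

For each fixed $\gamma$, an $o(\log^2n/\log\log n)$-approximation distinguishes the two cases once $s$ is large. If it runs in time $\exp(\log^Cn)$ with $C\ge1$, we solve the gap problem with bounded error in time $\exp(O(s^\gamma\log s)^C)$. Since $\gamma$ is arbitrary, $\mathsf{NP}\subseteq\bigcap_{\varepsilon>0}\mathsf{BPTIME}(2^{n^\varepsilon})$. ∎

### Proof of Theorem 5.3

Feasibility of **GF** implies $\kappa\ge1$. Use the requirements and the doubling search from the proof of Corollary 5.1, and stop when **LP** is feasible. As before, either the output has cost 0 or $B\le2\,\mathrm{OPT}$.

By Lemma 1, a minimum-cost flow gives a plan with $\sum_hr_h\ell_h\le1$. Lemma 2 then gives
$$\sum_je_j^p\le B\sum_hn_h(4+\ell_h)\le5Bn .$$
Constraint (3) gives $\sum_{i,j}x_{ij}d(i,j)^p\le Bn$. Since $d(i,S)\le d(i,j)+49e_j$, it follows that $\sum_{i,j}x_{ij}d(i,S)^p=O(Bn)$.

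By (5), color $h$ makes up at most an $\alpha_h$ fraction of each column. Therefore
$$\sum_i\sum_{j\in\mathcal C^h}x_{ij}\,d(i,S)^p\le\alpha_h\cdot O(Bn)=O(\kappa Bn_h).$$
Run steps 1–4 of ASSIGN. By the first inequality in (7) and by (3), the fractional cost of color $h$ is
$$F_h=\sum_{j\in\mathcal C^h}\sum_{i,q}\xi_{jiq}\,d(j,q)^p=O(\kappa Bn_h).$$
By (7), (3) and Lemma 2, each positive variable has coefficient at most $101^pBn_h$ in $F_h$.

In step 5, let the rule also name $F_h$ while it involves at least 160 fractional variables. These forms have disjoint supports, so there are at most $N/160$ of them. The rule still names at most $(1-\frac1{160})N$ forms, and all conclusions of Lemma 3 continue to hold.

Once $F_h$ is no longer named, it increases by at most $160\cdot101^pBn_h$. So every color has average cost $O(\kappa B)$. ∎
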